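\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\DL}{\mathit{DL}}
\newcommand{\pl}{\partial_{||}}
\newcommand{\non}{{\sim}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\Up}{^{\Uparrow}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\naf}{\mathrm{not}\;}

\begin{document}

\title{Exact Structural Conditions for Substituting a Scalable Defeasible Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Substituting a Scalable Defeasible Logic}
\institute{}
\maketitle

\begin{abstract}
The defeasible logic $\DL(\pl)$ was designed for large data sets.
Maher showed that it can stand in for conventional defeasible logics when no conflict depends on another conflict or on a loop.
We replace this sufficient condition by the weakest one that ignores the arguments of predicates.
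For each of four conventional logics, each literal, and each direction of containment between positive conclusions, a linear-time test decides whether the containment holds in all finite theories of a given shape.
The test can accept recursive rules with exceptions.
When arguments are taken into account, agreement on all databases is undecidable.
For the two ambiguity blocking logics we also determine exactly when $k$ passes of the last phase of $\DL(\pl)$ suffice for a shape, and we bound what can be saved by rewriting first-order rules independently of the data.

\keywords{defeasible logics \and approximation \and static analysis \and stratified Datalog}
\end{abstract}

\section{Introduction}

The conventional defeasible logics $\DL(\partial)$, $\DL(\partial^*)$, $\DL(\delta)$ and $\DL(\delta^*)$ \cite{TOCL10} dismiss an opposing rule by proving that its body fails.
Over a large database there are too many failures to record.
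The logic $\DL(\pl)$ \cite{sdl} works with positive conclusions alone, but it may draw different ones.
Someone who writes rules for a conventional logic therefore needs to know, before seeing the data, whether $\DL(\pl)$ will give the intended answers.

Maher \cite{approx} raised this question and gave the best answers known to us.
His substitution theorem says that the logics agree if no conflicted literal depends on a conflicted literal or on a looping literal.
He also proved that $\DL(\pl)$ under-approximates $\DL(\partial)$ on decisive theories.
He pointed out that the substitution theorem is not a characterization, found no useful condition for over-approximating $\partial$ or $\partial^*$, and suggested that cascades of conflicts might be removed by restructuring the rules.

We address all three points, for positive conclusions of finite, function-free theories.
The shape of a theory is given by a propositional theory $D$, and the theories that map homomorphically to $D$ are its \emph{lifts}.
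For example, a first-order rule base with any database is a lift of the theory obtained by erasing all arguments.

Our main result (Theorem~\ref{thm:main}) characterizes, for each of the four logics, the literals at which $\DL(\pl)$ is an under-approximation on all lifts, and those at which it is an over-approximation.
The conditions can be tested in linear time.
They imply Maher's substitution theorem, after a small correction to its hypothesis for $\delta$ and $\delta^*$, and they cover theories that are not decisive and in which a conflicted literal depends on itself.
Passing to lifts is what makes an exact test feasible.
For a single rule base, agreement on all databases is coNP-complete in the propositional case and undecidable in the first-order case (Theorem~\ref{thm:hard}).

For $\partial$ and $\partial^*$ we go further.
We assign a \emph{depth} to each literal, and show that $k$ passes of the last phase of $\DL(\pl)$ are exact at a literal on all lifts iff its depth is at most $k$ and it is not exposed to a loop (Theorem~\ref{thm:passes}).
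Now allow any data-independent rewriting of the first-order rules, without built-in predicates.
Then $\lfloor n/2\rfloor+1$ runs of $\DL(\pl)$ suffice for an unexposed literal of depth $n$, and $\lceil n/2\rceil$ runs are necessary in the worst case (Theorem~\ref{thm:runs}).
So from depth 3 onwards, restructuring cannot in general reduce the work to one run.

Several of our methods come from logic programming.
Papadimitriou and Yannakakis \cite{PY} made an undecidable property of Datalog programs, totality, tractable by asking it of all programs with the same skeleton; lifts adapt that idea.
The repeated passes are Van Gelder's alternating fixpoint \cite{VG}, and well-founded semantics was brought to defeasible logic in \cite{MG99}.
The compilation of $\DL(\pl)$ to Datalog with negation is studied in \cite{sdl2}.
Our lower bound adapts the game trees with which Dahlhaus \cite{Dahlhaus} and Kolaitis \cite{Kolaitis} limited the power of stratified programs.
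It is consistent with the simulation of $\DL(\partial)$ by $\DL(\pl)$ in \cite[Theorem 9]{sdl}, where the simulating theory may depend on the facts.

Section~\ref{sec:dl} fixes notation for the logics.
Section~\ref{sec:lifts} introduces lifts and determines how a literal can behave in them.
Section~\ref{sec:subst} derives the conditions for substitution, and Section~\ref{sec:repeat} treats repeated use of $\DL(\pl)$.
We close with some remaining questions.

\section{Defeasible Logics} \label{sec:dl}

\subsection{Defeasible Theories}

A \emph{theory} $(F,R,>)$ is finite and propositional.
It has a set $F$ of literals, called facts, a set $R$ of rules, and an acyclic superiority relation $>$ on $R$.
A rule $r$ has a set of literals $A(r)$ as its body and a literal $C(r)$ as its head.
It is strict ($\rightarrow$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$), and rules of the first two kinds are \emph{supportive}.
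We write $R[q]$ for the rules with head $q$, $R_{sd}[q]$ for the supportive ones among them, and $\non q$ for the complement of $q$.
A rule $r$ is \emph{$X$-applicable} if $A(r)\subseteq X$.

A first-order \emph{rule base} is a finite set of function-free rules with a superiority relation.
Every variable of a head must occur in the body, and there are no built-in predicates.
A \emph{database} is a finite set of ground literals.
A rule base and a database together denote the theory formed by the ground instances over their constants, with inherited superiority.

\subsection{Defeasible Inference}

We express the inference rules of \cite{TOCL10,relexp,sdl} as operations on sets of literals.
Let $\Delta^+$ be the least set that contains $F$ and is closed under the strict rules.
Let $\Delta^-$ be the least set that contains each $q\notin F$ all of whose strict rules have a body literal in $\Delta^-$.
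These disjoint sets are the $+\Delta$ and $-\Delta$ conclusions.
A literal in neither is \emph{$\Delta$-undecided}.

Write $W(q;X,Y)$ if there is an $X$-applicable $r\in R_{sd}[q]$ such that every $Y$-applicable $s\in R[\non q]$ is overridden.
Under \emph{team defeat}, this means $t>s$ for some $X$-applicable $t\in R_{sd}[q]$.
Under \emph{individual defeat}, it means $r>s$.
Either way, $W$ is monotone in $X$ and antitone in $Y$.

Throughout, $d$ is one of the \emph{blocking} tags $\partial,\partial^*$ or one of the \emph{propagating} tags $\delta,\delta^*$.
If $d$ is unstarred, $W$ uses team defeat.
If $d$ is starred, $W$ uses individual defeat and $\pl$ is to be read as $\pl^*$.

Let $X_0$ be the least set $X\supseteq\Delta^+$ that contains each $q$ with $\non q\notin\Delta^+$ having an $X$-applicable supportive rule.
Let $\Gamma(Y)$ be the least set $X\supseteq\Delta^+$ that contains each $q$ with $\non q\notin\Delta^+$ and $W(q;X,Y)$.
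Put $X_{k+1}=\Gamma(X_k)$.
The three phases of $\DL(\pl)$ compute $\Delta^+$, then the $+\lambda$ conclusions $X_0$, and then the $+\pl$ conclusions $X_1$.
Each later $X_k$ comes from repeating the third phase with its previous output in place of $X_0$.

For $\DL(d)$, let $T_0=\emptyset$, let $M_0$ contain all literals, and put
\[
T_{i+1}=\Delta^+\cup\{q \mid \non q\in\Delta^- \text{ and } W(q;T_i,M_i)\}.
\]
The set $M_{i+1}$ consists of the literals outside $\Delta^-$ and the literals $q$ such that
\begin{itemize}
\item for blocking $d$: $\non q\notin\Delta^+$ and $W(q;M_i,T_i)$;
\item for propagating $d$: some $M_i$-applicable $r\in R_{sd}[q]$ has no $T_i$-applicable $s\in R[\non q]$ with $s>r$.
\end{itemize}
The $T_i$ increase to a limit $T$, the $M_i$ decrease to a limit $M$, and the limits satisfy the same equations.
The set $T$ holds the $+d$ conclusions.
The complement of $M$ holds the $-d$ conclusions if $d$ is blocking, and the negative conclusions of the support tag $\sigma_d$ if $d$ is propagating.
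Thus our task is to compare $X_1$ with $T$.

It follows from the definitions that $\Delta^+$ is contained in $T$, $M$ and every $X_k$, and that $T$ and every $\Gamma(Y)$ are contained in $X_0$.
The next statement is the usual behaviour of an alternating fixpoint \cite{VG}.

\begin{proposition} \label{prop:alt}
Let $L=\bigcup_j X_{2j+1}$ and $U=\bigcap_j X_{2j}$. Then
\[
X_1\subseteq X_3\subseteq\dots\subseteq L\subseteq U\subseteq\dots\subseteq X_2\subseteq X_0 .
\]
If $d$ is blocking, then $T\subseteq L$ and $U\subseteq M$.
\end{proposition}
\begin{proof}
Apply the antitone map $\Gamma$ repeatedly to $X_1\subseteq X_0$ and $X_2\subseteq X_0$.
This gives the chain and, by finiteness, $L=\Gamma(U)$ and $U=\Gamma(L)$.
Suppose that $T_i\subseteq L$ and $U\subseteq M_i$, as holds for $i=0$.
Then $W(q;T_i,M_i)$ implies $W(q;L,U)$, so $T_{i+1}\subseteq L$.
Also $W(q;U,L)$ implies $W(q;M_i,T_i)$, so $U\subseteq M_{i+1}$. \qed
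\end{proof}

The following lemma lets us handle both forms of defeat at once.

\begin{lemma} \label{lem:exch}
If $W(q;X,Y)$ holds and $W(q;X',Y')$ fails, then
\begin{enumerate}
\item[(i)] some $X$-applicable rule in $R_{sd}[q]$ has a body literal outside $X'$; or
\item[(ii)] there are an $(X\cap X')$-applicable $r\in R_{sd}[q]$ and a $Y'$-applicable $s\in R[\non q]$ such that $r\not>s$ and $s$ has a body literal outside $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose (i) fails, and let $r$ be the rule given by $W(q;X,Y)$.
Then $r$ and all other $X$-applicable rules in $R_{sd}[q]$ are $X'$-applicable.
Since $W(q;X',Y')$ fails, some $Y'$-applicable $s$ is not overridden with respect to $r$ and $X'$.
In particular $r\not>s$.
Nor is $s$ overridden with respect to $r$ and $X$, so it is not $Y$-applicable. \qed
\end{proof}

\section{Lifts} \label{sec:lifts}

Fix a theory $D=(F,R,>)$.
A \emph{lift} of $D$ is a theory $E$ together with a map $h$ from its propositions and rules to those of $D$, extended to literals by $h(\neg p)=\neg h(p)$.
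The map must send facts to facts, preserve arrows, and satisfy
\[
C(h(r))=h(C(r)),\qquad A(h(r))=h(A(r)),\qquad r>s \iff h(r)>h(s).
\]
A literal or rule of $E$ is a \emph{copy} of its image.
The lift is \emph{plain} if $h$ is injective on each body.
Unless marked with $D$, the sets $\Delta^{\pm},X_k,T,M$ refer to the lift under discussion.

The theory $D$ is a lift of itself.
The \emph{skeleton} of a rule base is obtained by erasing arguments and taking as facts the signed predicates that are permitted in databases.
With any permitted database, the rule base is a lift of its skeleton.

Conversely, one rule base $D^\circ$ realizes all plain lifts of $D$.
Make every proposition a unary predicate, and turn each rule $r: a_1,\dots,a_n\hookrightarrow q$ into
\[
r:\quad g_r(y_0,\dots,y_n),\ a_1(y_1),\dots,a_n(y_n)\ \hookrightarrow\ q(y_0),
\]
with the same arrow and priorities, where $g_r$ is new.
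A database for $D^\circ$ consists of $g_r$-atoms and literals $a(c)$ with $a\in F$.
A $g_r$-atom lies in $\Delta^+$ if it is a fact, and otherwise lies in $\Delta^-$ and outside $X_0\cup M$.
So we may keep only the ground rules whose $g_r$-atom is a fact, and then delete those atoms.
What remains is a plain lift.
Every plain lift arises in this way, up to duplicate rules and unused propositions, by taking its propositions as constants.
We identify plain lifts with these databases.

We now define some syntactic properties of $D$.
Let $\Phi(Z)$ consist of $F$ and the heads of the $Z$-applicable supportive rules.
A literal is \emph{live} if it is in the least fixpoint of $\Phi$, and \emph{viable} if it is in the greatest.
A rule is live, or viable, if all its body literals are.
\emph{Softness} is defined inductively: a live rule is soft if it is not strict or has a soft body literal, and the head of a soft supportive rule is soft.
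Informally, a soft rule can fire without making its head definite.
A rule $s\in R[\non q]$ is a \emph{challenger} of $q$ if $r\not>s$ for some soft $r\in R_{sd}[q]$.

Let $Z$ be a set of literals.
We write $Z\up$ for its closure under passing from a body literal of a live supportive rule to the head of that rule.
We write $\ch(Z)$ for the set of literals that have a live challenger with a body literal in $Z$.
The sets $Z\Up$ and $\Ch(Z)$ are defined likewise, with viable rules in place of live ones.

Draw an edge from each body literal of each viable supportive rule to its head.
Let $\Omega$ contain the literals that lie on a cycle or are reachable from one.
Define $\Omega_s$ in the same way from the strict rules whose bodies avoid $\Delta^-(D)$.
Those rules are viable, so $\Omega_s\subseteq\Omega$.
We need four more sets of literals $q$:
\begin{itemize}
\item $N$: $q$ has a soft challenger.
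\item $B$: there are soft rules $r\in R_{sd}[q]$ and $s\in R[\non q]$ with $s>r$.
\item $S$: $q$ is soft and $\non q\in\Omega_s$.
\item $O$: there is a soft $r\in R_{sd}[q]$ such that either $\non q\in F$, or $s\not>r$ for some strict $s\in R[\non q]$ with $A(s)\subseteq\Delta^+(D)$.
\end{itemize}

The table below defines the sets on which our criteria rest.
Its last column gives the discrepancy that each set will be shown to detect; $\triangle$ is symmetric difference.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{set of literals of } D & \text{tag } d & \text{discrepancy}\\ \hline
N_1=N\up & \text{any} & X_0\mathbin{\triangle} X_1\\
N_k=\ch(N_{k-1})\up \quad (k\geq2) & \text{any} & X_{k-1}\mathbin{\triangle} X_k\\ \hline
H_0=\Omega & \text{blocking} & M\setminus X_0\\
H_k=(S\cup\Ch(H_{k-1}))\up \quad (k \text{ odd}) & \text{blocking} & X_k\setminus T\\
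H_k=(\Omega\cup\ch(H_{k-1}))\Up \quad (k\geq 2 \text{ even}) & \text{blocking} & M\setminus X_k\\ \hline
B_1=B\up & \text{propagating} & X_0\setminus M\\
B_2=\ch(B_1)\up & \text{propagating} & T\setminus X_1\\
K_0=(\Omega\cup O)\Up & \text{propagating} & M\setminus X_0\\
K_1=(S\cup\Ch(K_0))\up & \text{propagating} & X_1\setminus T
\end{array}
\]
Every literal in $N_1$ is soft, so $\ch(N_1)\subseteq N$ and hence $N_1\supseteq N_2\supseteq\cdots$.
The \emph{depth} of $q$ is the number, possibly infinite, of sets $N_k$ that contain $q$.
We call $q$ \emph{exposed} if $q\in H_k$ for some odd $k$.

\begin{proposition} \label{prop:linear}
The sets $N_2,H_1,B_2,K_1$, the exposed literals, and all depths can be computed in time linear in the size of $D$.
\end{proposition}
\begin{proof}
The sets $\Delta^\pm(D)$ and the live, non-viable and soft literals are least models of linear-size Horn programs, so they take linear time \cite{DG}.
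A rule $s\in R[\non q]$ challenges $q$ iff the number of soft rules in $R_{sd}[q]$ superior to $s$ is less than the number of all soft rules there.
One scan of $>$ provides these counts, and $B$ and $O$ are found in the same way.
Strongly connected components give $\Omega$ and $\Omega_s$.
Each closure is a graph search.
All operations in the table distribute over unions, so one search on pairs (literal, parity of $k$) finds the exposed literals.

For depths, give weight 0 to the edges used by $\uparrow$ and weight 1 to the edges used by $\ch$.
Add a source with an edge of weight 1 to each literal of $N$.
Then $q\in N_k$ iff some walk from the source to $q$ has weight $k$.
The depth is infinite if some such walk passes through a strongly connected component containing an edge of weight 1.
The other nonzero depths are longest path lengths in the acyclic graph of components. \qed
\end{proof}

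We first show that the sets in the table miss nothing.

\begin{lemma} \label{lem:proj}
In every lift of $D$:
\begin{enumerate}
\item[(a)] $h(\Delta^+)\subseteq\Delta^+(D)$, the literals in $h(X_0)$ are live, and those in $h(M)$ are viable;
\item[(b)] if $r$ is $X_0$-applicable and $C(r)\notin\Delta^+$, then $h(r)$ is soft;
\item[(c)] if $p$ is $\Delta$-undecided, then $h(p)\in\Omega_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first two claims hold because $h$ maps derivations to derivations.
Each literal of $M$ is a fact or has an $M$-applicable supportive rule, so $h(M)\subseteq\Phi(h(M))$.

(b) Such a rule is non-strict or has a body literal in $X_0\setminus\Delta^+$.
Applied along the construction of $X_0$, this shows that all literals of $h(X_0\setminus\Delta^+)$ are soft.
Applied to $r$, it then gives the claim.

(c) The complement of $\Delta^-$ is the greatest set whose members are all facts or heads of strict rules with body in the set.
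Its image therefore avoids $\Delta^-(D)$.
A $\Delta$-undecided literal has a strict rule whose body avoids $\Delta^-$ and contains a $\Delta$-undecided literal.
Following such rules backwards from $p$, we reach a cycle, since the lift is finite.
Now apply $h$. \qed
\end{proof}

\begin{lemma} \label{lem:sound}
For each row of the table and each lift, $h$ maps the discrepancy into the set defined in that row.
\end{lemma}
\begin{proof}
We use induction on the subscript of the set.
Let $p$ belong to the discrepancy, so that $p\notin\Delta^+$.
Whenever we apply Lemma~\ref{lem:exch}, one of $X,X'$ will be contained in $X_0$.
In its case (ii), therefore, $h(r)$ is soft by Lemma~\ref{lem:proj}(b), and $h(s)$ is a challenger of $h(p)$.
Liveness and viability always come from Lemma~\ref{lem:proj}(a).

\emph{The sets $N_1$ and $B_1$.}
Here $p$ is in $X_0\setminus X_1$ or $X_0\setminus M$, respectively, so $\non p\notin\Delta^+$.
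Use induction on the stage at which $p$ enters $X_0$, say by the rule $r$.
If a body literal of $r$ is in the discrepancy, closure under $\uparrow$ gives the result.
Otherwise $r$ is $X_1$-applicable or $M$-applicable, respectively.
In the first case some $X_0$-applicable rule $s$ for $\non p$ has $r\not>s$.
In the second, some $T$-applicable rule $s$ for $\non p$ has $s>r$.
Both $h(r)$ and $h(s)$ are soft, so $h(p)$ is in $N$ or $B$, respectively.

\emph{The set $N_k$ for $k\geq2$.}
Name $X_{k-2}$ and $X_{k-1}$ as $Y$ and $Y'$ in such a way that $Y\subseteq Y'$.
The discrepancy is $\Gamma(Y)\setminus\Gamma(Y')$.
Use induction on the stage at which $p$ enters $\Gamma(Y)$, and let $X$ be the preceding stage.
Then $W(p;X,Y)$ holds and $W(p;\Gamma(Y'),Y')$ fails.
In case (i) of Lemma~\ref{lem:exch}, use the induction hypothesis and $\uparrow$.
In case (ii), $h(s)$ is live and has a body literal in $h(Y'\setminus Y)\subseteq N_{k-1}$.

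\emph{The set $B_2$.}
Use induction on the least $i$ with $p\in T_{i+1}$.
We have $\non p\in\Delta^-$ and $W(p;T_i,M)$, while $W(p;X_1,X_0)$ fails.
Case (i) is as before.
In case (ii), $h(s)$ is live and has a body literal in $h(X_0\setminus M)\subseteq B_1$.

\emph{The sets $H_k$ for odd $k$, and $K_1$ (with $k=1$).}
Use induction on the stage at which $p$ enters $X_k$, with preceding stage $X$.
Then $\non p\notin\Delta^+$, $W(p;X,X_{k-1})$ holds, and $h(p)$ is soft.
If $\non p\notin\Delta^-$, then $h(p)\in S$ by Lemma~\ref{lem:proj}(c).
Otherwise $W(p;T,M)$ fails.
Case (i) is as before.
In case (ii), $h(s)$ is viable and has a body literal in $h(M\setminus X_{k-1})$, which is contained in $H_{k-1}$ or $K_0$, respectively.

\emph{The sets $H_k$ for even $k$, and $K_0$ (with $k=0$).}
Call the set $Z$.
It contains $\Omega$ and is closed under $\Uparrow$.
Suppose that $p\in M\setminus X_k$ and $h(p)\notin Z$.
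We claim that some $M$-applicable supportive rule for $p$ has a body literal $p'\notin X_k$.
Then $h(p')\notin Z$ too, and repeating the step leads to a cycle of such rules.
The image of this cycle lies in $\Omega\subseteq Z$, a contradiction.

To prove the claim, note that $p\in\Delta^-$ by Lemma~\ref{lem:proj}(c).
For blocking $d$, it follows that $\non p\notin\Delta^+$ and $W(p;M,T)$.
If $k=0$, the claim now follows from $p\notin X_0$.
If $k\geq2$, then $W(p;X_k,X_{k-1})$ fails.
Case (i) is the claim, and case (ii) would give $h(p)\in\ch(H_{k-1})\subseteq Z$.

For propagating $d$, take the rule $r$ that keeps $p$ in $M$.
If $r$ were $X_0$-applicable, then $h(r)$ would be soft and $\non p\in\Delta^+$.
So $\non p$ would be a fact, or the head of a $\Delta^+$-applicable strict rule $s$.
Such an $s$ is $T$-applicable, whence $s\not>r$.
This would give $h(p)\in O\subseteq Z$.
So $r$ is as claimed. \qed
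\end{proof}

Conversely, every literal in these sets gives rise to a discrepancy.
A \emph{witness} for $q$ is a plain lift with a marked copy of $q$, its \emph{root}.

\begin{lemma} \label{lem:complete}
For each row of the table, each literal in the set has a witness whose root is in the discrepancy.
For $N_k$ and blocking $d$, we can also arrange the following:
for $j\leq k$ the root is in $X_j$ iff $j$ is even, and it is in both of $T,M$ if $k$ is even and in neither if $k$ is odd.
\end{lemma}
\begin{proof}
To \emph{join} some rules for $q$ and $\non q$, take pairwise disjoint witnesses for the occurrences of literals in their bodies.
Add a copy $p$ of $q$ on a new proposition, and make it the root.
Then add copies of the rules, with heads $p$ or $\non p$ and the old roots as bodies.
No old literal is affected by the new rules, so each keeps its membership of $\Delta^\pm,X_j,T,M$.

\emph{Basic witnesses.}
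Call a root \emph{sure} if it is in $T$, $M$ and every $X_j$.
A live literal has a witness with a sure root: take a derivation tree for it, with a new proposition at each node, so that nothing is opposed.
For a literal of $\Delta^+(D)$, a strict derivation puts the root in $\Delta^+$.
For a soft literal, a derivation that follows the definition of softness puts the root in $\Delta^-$.
Thus each soft rule has a \emph{soft copy}: one with a sure body, which is non-strict or has a body literal in $\Delta^-$.

Next, give every viable literal $a$ a copy $a^1$ on a proposition of its own.
Copy the facts and the viable supportive rules onto these literals.
For each $a\in\Omega$, choose a viable rule in $R_{sd}[a]$ with a body literal $b\in\Omega$.
Add a copy $a^2$ on another new proposition.
Its only rule is a copy of the chosen one, using $b^2$ for $b$ and superscript 1 elsewhere.
Nothing is opposed, so by induction on $i$ all $a^1$ and $a^2$ are in $M_i$.
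No $a^2$ is in $X_0$, since each needs some $b^2$ to be derived first.
Hence viable literals have roots in $M$, and literals of $\Omega$ have roots in $M\setminus X_0$.
The same construction with strict rules gives roots outside $\Delta^-$ for literals outside $\Delta^-(D)$, and roots outside $\Delta^-\cup X_0$ for literals of $\Omega_s$.

\emph{Closures.}
Join one live supportive rule, using a given root $b$ for one body literal and sure roots for the others.
Then $p$ belongs to exactly the same sets among $X_j,T,M$ as $b$ does.
This deals with $\uparrow$.
For a viable rule, use roots in $M$ for the others.
Then $b\in M\setminus X_k$ implies $p\in M\setminus X_k$, which deals with $\Uparrow$.

\emph{Challengers.}
Let $s$ challenge $q$, and let $r\in R_{sd}[q]$ be soft with $r\not>s$.
Join a soft copy of $r$ and a copy $s'$ of $s$ that is non-strict or has a body literal outside $\Delta^+$.
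Then $p\in\Delta^-$, $\non p\notin\Delta^+$ and $p\in X_0$. Moreover,
\[
\begin{array}{lcl}
p\in X_{j+1} &\iff& s' \text{ is not $X_j$-applicable},\\
p\in T &\iff& s' \text{ is not $M$-applicable},\\
p\in M &\iff& s' \text{ is not $T$-applicable} \qquad (d \text{ blocking}).
\end{array}
\]
For the second line, note that a body literal outside $M$ is in $\Delta^-$, and so puts $\non p$ in $\Delta^-$.

For $q\in N$, let $s'$ be a soft copy.
For $q\in\ch(Z)$, use the witness already built for the body literal in $Z$, and sure roots for the others.
For $q\in\Ch(Z)$, do the same with roots in $M$ for the others.
The root for the literal in $Z$ is in a discrepancy, and hence outside $\Delta^+$.
The three equivalences give the required root in each row.
By induction on $k$, they also give the additional statement about $N_k$.

\emph{The sets $B$, $O$ and $S$.}
For $q\in B$, join soft copies of the rules $s>r$.
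Then $p,\non p\in\Delta^-$, and $p\in X_0\setminus M$.

For $q\in O$, join a soft copy of $r$.
Either make $\non p$ a fact, or include a copy of $s$ with body in $\Delta^+$.
Then $p\notin X_0$.
No rule for $\non p$ is superior to the copy of $r$, so $p\in M$ for propagating $d$.

For $q\in S$, some strict rule for $\non q$ has a body that avoids $\Delta^-(D)$ and meets $\Omega_s$.
Copy it with all body roots outside $\Delta^-$ and one outside $X_0$, and join it with a soft copy of a supportive rule for $q$.
Then $\non p$ is $\Delta$-undecided and $p\notin\Delta^+$, so $p\notin T$.
The opposing rule is not $X_0$-applicable, so $p$ is in every $X_k$. \qed
\end{proof}

\section{$\DL(\pl)$ as a Substitute} \label{sec:subst}

We say that a containment or equality holds \emph{at $q$} in a lift if it holds when both sides are restricted to the copies of $q$.

\begin{theorem} \label{thm:main}
Let $D$ be a finite propositional defeasible theory and $q$ a literal of $D$.
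\begin{enumerate}
\item Let $d\in\{\partial,\partial^*\}$.
Then $+d\subseteq+\pl$ holds at $q$ in all lifts iff $q\notin N_2$,
and $+\pl\subseteq+d$ holds at $q$ in all lifts iff $q\notin H_1$.
\item Let $d\in\{\delta,\delta^*\}$.
Then $+d\subseteq+\pl$ holds at $q$ in all lifts iff $q\notin B_2$,
and $+\pl\subseteq+d$ holds at $q$ in all lifts iff $q\notin K_1$.
\end{enumerate}
Here $\pl$ means $\pl^*$ when $d$ is starred.
The conditions can be tested for all $q$ together in linear time.
If a condition fails, then the containment fails at $q$ for the rule base $D^\circ$ on some database.
\end{theorem}
\begin{proof}
The statements about $H_1$, $B_2$ and $K_1$ are rows of Lemmas~\ref{lem:sound} and~\ref{lem:complete}.
For blocking $d$, Proposition~\ref{prop:alt} gives $T\setminus X_1\subseteq X_2\setminus X_1$, and $h$ maps this set into $N_2$.
Conversely, the root of the witness for a literal of $N_2$ is in $T\setminus X_1$.
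All witnesses are plain, so they are databases for $D^\circ$.
The time bound is Proposition~\ref{prop:linear}. \qed
\end{proof}

In particular, depth at most 1 is a condition for over-approximating $\partial$ and $\partial^*$, and it allows facts, priorities and loops.
Note also that the criteria are the same for team defeat and individual defeat.

\begin{example} \label{ex:reach}
Let $\mi{start}$, $\mi{edge}$ and $\mi{closed}$ be given as data, and take
\[
\begin{array}{lrcl}
r_1: & \mi{start}(x) & \Rightarrow & \phantom{\neg}\mi{reach}(x)\\
r_2: & \mi{reach}(x),\mi{edge}(x,y) & \Rightarrow & \phantom{\neg}\mi{reach}(y)\\
r_3: & \mi{closed}(x) & \Rightarrow & \neg\mi{reach}(x)
\end{array}
\]
with $r_3>r_1$ and $r_3>r_2$.
The conflicted literal $\mi{reach}$ depends on itself, and an isolated cycle of open nodes with no start node is left undecided by $\DL(\partial)$.
So neither of the theorems of \cite{approx} quoted in the introduction applies to all databases.
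In the skeleton the only challenger is $r_3$.
We have $N_1=B_1=H_0=K_0=\{\mi{reach}\}$ and $S=\emptyset$, so $N_2$, $H_1$, $B_2$ and $K_1$ are empty.
Hence the scalable logic can replace each of the four logics on every database.
\end{example}

We now recover the substitution theorem of \cite{approx}.
There, a literal is \emph{conflicted} if both it and its complement have rules, and a head \emph{depends}, transitively, on the body literals of its rules.
Literals that depend on themselves are among those called \emph{looping}.
For $\delta$ and $\delta^*$, a fact must count as a rule in the definition of conflict.
Otherwise the fact $\neg a$ with the rules ${\Rightarrow}\,a$, $a\Rightarrow\neg q$ and ${\Rightarrow}\,q$ would be a counterexample.
Indeed $a\in M\setminus X_0$ there, so $+\pl\,q$ is derived and $+\delta\,q$ is not.

\begin{corollary}[Maher \cite{approx}]
Suppose no conflicted literal of $D$ depends on a conflicted or looping literal, where facts count as rules if $d$ is propagating.
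Then $+\pl=+d$ on $D$.
\end{corollary}
\begin{proof}
Each literal of $N_1\cup H_0$ is, or depends on, a conflicted or looping literal.
The same holds for $B_1\cup K_0$ when facts count as rules.
The head of a challenger is conflicted, so its body avoids these sets.
Also $S=\emptyset$, since for $q\in S$ the literal $\non q$ is conflicted and depends on a looping literal.
So the sets in Theorem~\ref{thm:main} are empty. \qed
\end{proof}

The agreement on negative conclusions stated in \cite{approx} follows as well.
The rules $-\pl$ and $-d$ differ only in the set against which they test the body of an opposing rule: $X_0$ for the former, and $T$ or $+\sigma_d$ for the latter.
The test matters only for conflicted literals, whose rules have bodies avoiding the sets in the proof.
On those bodies $X_0=X_1=T$.
For propagating $d$ we also have $M\subseteq X_0$ there, and $T\subseteq+\sigma_d\subseteq M$ holds in every theory \cite{TOCL10}.

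One might hope for an exact test that examines a rule base itself instead of all lifts of its skeleton.
This is already hard at depth 2, without loops.

\begin{theorem} \label{thm:hard}
Let $d\in\{\partial,\partial^*,\delta,\delta^*\}$.
Deciding whether a rule base satisfies $+\pl=+d$ on every database is coNP-complete for propositional rule bases, and undecidable for first-order ones.
This holds even for non-recursive rule bases without strict rules in whose skeleton all depths are at most 2.
\end{theorem}
\begin{proof}
Consider finite sets $\Sigma$ of sentences
\[
\tau:\quad \forall\vec x\,\bigl(\varphi(\vec x)\rightarrow \exists\vec z_1\,\psi_1(\vec x,\vec z_1)\vee\dots\vee\exists\vec z_n\,\psi_n(\vec x,\vec z_n)\bigr),
\]
where $n\geq0$, $\varphi$ and the $\psi_i$ are conjunctions of atoms, and $\vec x$ lists the variables of $\varphi$, which may be empty.
In the propositional case these are clauses, so satisfiability is NP-hard.

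In general, finite satisfiability is undecidable.
To see this, recall that finite implication between template dependencies, which are such sentences with $n=1$, is undecidable \cite{GL}.
The failure of a dependency $\tau$ is expressed, with a new predicate $e$, by the two sentences $\exists\vec x\,(\varphi\wedge e(\vec x))$ and $\forall\vec x\,\vec z_1\,(e(\vec x)\wedge\psi_1\rightarrow\bot)$.

Given $\Sigma$, take new predicates $u$, $a$ and $v_\tau$.
Form the rules ${\Rightarrow}\,u$, ${\Rightarrow}\,a$, ${\leadsto}\,\neg a$ and $a\leadsto\neg u$ and, for each $\tau\in\Sigma$,
\[
\varphi\Rightarrow v_\tau(\vec x),\qquad
\varphi,\psi_i\leadsto\neg v_\tau(\vec x)\ \ (1\leq i\leq n),\qquad
v_\tau(\vec x)\leadsto\neg u,\qquad
\neg v_\tau(\vec x)\leadsto\neg u .
\]
The defeaters for $\neg a$ and $\neg v_\tau$ are superior to the rules they oppose.
In the skeleton, $N_2=\{u\}$ and $N_3=\emptyset$.

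Fix any database.
No literal is $\Delta$-undecided, and a literal without supportive rules is in each of $X_0,X_1,T,M$ iff it is a fact.
So $X_1$ and $T$ can differ only on $u$.
If $u$ is a fact, both contain it.
If it is not, but $\neg u$ or some $\neg v_\tau(\vec c)$ is, then neither contains it.
If none of these is a fact and the positive facts violate $\tau$ at $\vec c$, then $v_\tau(\vec c)\in X_0\cap M$, and again neither contains $u$.
Thus a disagreement yields a finite model of $\Sigma$.

Conversely, use a finite model of $\Sigma$ as the database.
Then $a$ and all $v_\tau(\vec c)$ and $\neg v_\tau(\vec c)$ are outside $M$, so $u\in T$.
But $a\in X_0$, so $u\notin X_1$.

Finally, a propositional disagreement can be guessed and checked in polynomial time. \qed
\end{proof}

\section{$\DL(\pl)$ as a Subroutine} \label{sec:repeat}

In this section $d$ is blocking.
When $X_1$ differs from $T$, we can go on to $X_2,X_3,\dots$, still without recording any negative conclusions.
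A theory is \emph{$d$-decisive} if $T=M$.
On such a theory Proposition~\ref{prop:alt} gives $L=U=T$, so the under-approximation $X_1\subseteq T$ of \cite{approx} begins a sequence that reaches $T$.
The next theorem says exactly when $k$ passes are enough, without assuming decisiveness.

\begin{theorem} \label{thm:passes}
Let $D$ be a finite propositional defeasible theory, $d\in\{\partial,\partial^*\}$ and $k\geq0$.
Then $X_k=+d$ holds at a literal $q$ in all lifts of $D$ iff $q$ has depth at most $k$ and is not exposed.
Otherwise equality fails at $q$ for $D^\circ$ on some database.
\end{theorem}
\begin{proof}
If the depth exceeds $k$, take the witness for $q\in N_{k+1}$ from Lemma~\ref{lem:complete}.
Its root is in $X_k$ iff $k$ is even, and in $T$ iff $k$ is odd.

Suppose the depth is at most $k$.
By Lemma~\ref{lem:sound}, $X_k=X_{k+1}$ at $q$ in every lift.
The set $L$ lies between these two, so $X_k=L$ at $q$.
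Now $T\subseteq L$, and $L\setminus T$ is the union of the sets $X_j\setminus T$ for odd $j$.
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, this union contains a copy of $q$ in some lift iff $q$ is exposed, and the lift can then be taken plain. \qed
\end{proof}

\begin{example}
Extend Example~\ref{ex:reach} by $\mi{alarm}(x)\Rightarrow\mi{closed}(x)$ and a superior rule $\mi{drill}(x)\Rightarrow\neg\mi{closed}(x)$, with $\mi{alarm}$ and $\mi{drill}$ as further data.
Now $\mi{closed}$ has depth 1, $\mi{reach}$ has depth 2, and nothing is exposed.
A single pass misses a start node at which the alarm is a drill.
Two passes give the $+\partial$ conclusions on every graph.
\end{example}

We turn to the proposal in \cite{approx} to restructure the rules instead.
A \emph{pipeline} of length $m\geq1$ is a fixed sequence of $m$ rule bases, each run under $\DL(\pl)$ or $\DL(\pl^*)$.
Each run receives as facts a fixed selection of relations, possibly renamed, from the database and from the $+\Delta$, $+\lambda$ and $+\pl$ conclusions of earlier runs.
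One relation is designated as the output.
The rule bases may have any size and may use new predicates of any arity.
The pipeline \emph{computes $q$} for a given rule base if, on every permitted database, it outputs exactly the tuples $\vec c$ for which that rule base derives $+d\,q(\vec c)$.

\begin{theorem} \label{thm:runs}
Let $D$ be a finite propositional defeasible theory, $d\in\{\partial,\partial^*\}$, and $q$ a literal of depth $n$.
\begin{enumerate}
\item Suppose $n$ is finite and $q$ is not exposed.
Then for $D^\circ$, and for every rule base with skeleton $D$, some pipeline of length $\lfloor n/2\rfloor+1$ computes $q$.
\item Every pipeline that computes $q$ for $D^\circ$ has length at least $n/2$.
If $n$ is infinite, there is no such pipeline.
\end{enumerate}
\end{theorem}
\begin{proof}
By a \emph{program} we mean a stratified Datalog program, without built-in predicates, in which every variable of a rule occurs in a positive body atom.
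Its predicates have \emph{levels} $0,1,\dots$, with the input at level 0.
Positive body atoms have level at most that of the head, and negated ones have smaller level.
A predicate and its classical negation are treated as two unrelated predicates.

\emph{From rule bases to programs.}
Suppose the facts for a rule base are defined at level $\ell$.
We show that $\Delta^+$ can be defined at level $\ell$ and $X_k$ at level $\ell+k+1$.
For $\Delta^+$ and $X_0$ this is immediate from the definitions.
Let superscripts $\Delta$ and $k$ mark the predicates for $\Delta^+$ and $X_k$.
For each signed predicate $p$, let $r$ range over the supportive rules with head $p(\vec t\,)$, and let $s$ range over the rules $s_1,\dots,s_l$ with head $\non p(\vec u)$.
Under team defeat, $X_{k+1}$ is defined by
\[
\begin{array}{rcl@{\qquad}rcl}
\mi{att}_s(\vec u) &\leftarrow& A(s)^k &
\mi{ok}_s(\vec x) &\leftarrow& \mi{sup}_p(\vec x),\ \naf\mi{att}_s(\vec x)\\
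\mi{sup}_p(\vec t\,) &\leftarrow& A(r)^{k+1} &
\mi{ok}_s(\vec t\,) &\leftarrow& A(r)^{k+1}\quad(\text{if } r>s)
\end{array}
\]
together with $p^{k+1}(\vec x)\leftarrow p^\Delta(\vec x)$ and
\[
p^{k+1}(\vec x)\ \leftarrow\ \mi{sup}_p(\vec x),\ \naf(\non p)^\Delta(\vec x),\ \mi{ok}_{s_1}(\vec x),\dots,\mi{ok}_{s_l}(\vec x).
\]
The auxiliary predicates are new for each $k$, and $\mi{att}_s$ has the level of $X_k$.
Under individual defeat, replace the last rule by one rule for each $r$.
It derives $p^{k+1}(\vec t\,)$ from $A(r)^{k+1}$, $\naf(\non p)^\Delta(\vec t\,)$, and $\naf\mi{att}_s(\vec t\,)$ for all $s$ with $r\not>s$.
In particular, the output of a pipeline of length $m$ can be defined at level $2m$.

\emph{From programs to pipelines.}
One run evaluates a program with levels 0, 1 and 2, as follows.
Make the rules of level 0 strict.
For each predicate $c$ that occurs negated, take a new predicate $\bar c$ and add $c(\vec x)\rightarrow\neg\bar c(\vec x)$.
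Replace each other rule $a\leftarrow\varphi,\naf c_1(\vec t_1),\dots,\naf c_l(\vec t_l)$, where $\varphi$ is the positive part of the body, by
\[
\varphi,\bar c_1(\vec t_1),\dots,\bar c_l(\vec t_l)\Rightarrow a
\qquad\text{and}\qquad
\varphi\Rightarrow\bar c_i(\vec t_i)\quad(1\leq i\leq l).
\]
There are no priorities.
Level 0 is correct in $\Delta^+$, $X_0$ and $X_1$.
For $c$ of level 0, an applicable rule for $\bar c(\vec t\,)$ is blocked in the construction of $X_0$ iff $c(\vec t\,)$ is true.
So level 1 is correct in $X_0$.
Hence, for $c$ of level at most 1, such a rule is blocked in the construction of $X_1$ iff $c(\vec t\,)$ is true.
The atoms of the program are unopposed, so all three levels are correct in $X_1$.
Each further run adds two levels, so $m$ runs evaluate levels $0,\dots,2m$.

Part 1 follows: $X_n$ is correct at $q$ by Theorem~\ref{thm:passes}, and it has level $n+1\leq2(\lfloor n/2\rfloor+1)$.

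\emph{The lower bound.}
Fix a program $P$ whose inputs are the databases for $D^\circ$.
Let $w\geq1$ bound the number of variables in a rule of $P$.
The constants of the witnesses below are chosen outside $P$.
A \emph{$j$-pair} for a literal is a pair of witnesses $I\subseteq J$ for it, with the same root, such that:
\begin{enumerate}
\item[(a)] the root is in $T$ in the lift $I$, and outside $M$ in the lift $J$;
\item[(b)] if a database $G$ shares no constant with $J$ other than that of the root, then every atom of level less than $j$ that $P$ makes true on $G\cup I$ is also true on $G\cup J$.
\end{enumerate}
We show that every literal of $N_j$ has a $j$-pair.
Taking $G=\emptyset$, it follows that for $q\in N_j$ no predicate of $P$ of level less than $j$ defines the $+d$ conclusions for $q$.
A pipeline of length $m$ that computes $q$ must then have $2m\geq j$, which is part 2.

For a literal of $N$, take soft rules $r\not>s$ as in the definition of $N$.
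Let $I$ be the join of a soft copy of $r$ alone, and let $J$ also include a soft copy of $s$.
Then (a) holds as in Lemma~\ref{lem:complete}, and (b) holds because level 0 is monotone.
For a step of $\uparrow$, join the same rule, with the same sure witnesses for its other body literals, onto both $I$ and $J$.
This preserves (a).
It preserves (b) because the added part can be absorbed into $G$.

Now let $s$ be a live challenger of a literal $a$, with $r\in R_{sd}[a]$ soft and $r\not>s$.
Suppose $b\in A(s)$ has a $j$-pair $(I,J)$, and let $p$ be a new copy of $a$.
An \emph{$I$-branch} is a copy of $s$ with head $\non p$, together with a fresh isomorphic copy of $I$ for $b$ and fresh copies of fixed sure witnesses for the rest of the body.
A \emph{$J$-branch} is defined likewise.
Let $I'$ consist of a soft copy of $r$ with head $p$, its witnesses, and $w$ $J$-branches.
Let $J'$ be $I'$ with one $I$-branch added.
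In $I'$ every rule for $\non p$ has a body literal outside $M$, so $p\in T$.
In $J'$ we have $p\in\Delta^-$, and one opposing rule is $T$-applicable and not overridden, so $p\notin M$.
Thus $(I',J')$ satisfies (a).

For (b), let $G$ be given.
Form $J''$ from $J'$ by extending the last branch to a $J$-branch, with new constants outside $G$.
Then
\[
G\cup I'\ \subseteq\ G\cup J'\ \subseteq\ G\cup J''.
\]
Call an atom \emph{old} if it mentions no constant private to the last branch of $J''$.
We claim that each old atom has the same truth value on $G\cup I'$ and $G\cup J''$.
This holds for input atoms, and we continue by induction on the level.
A derivation on $G\cup I'$ stays valid on $G\cup J''$, since its negated atoms are old and of lower level.
For the converse, use induction on the stage at which an old atom is derived on $G\cup J''$.
The rule deriving it has at most $w$ variables, so its instance avoids the private constants of one of the $w+1$ branches.
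Exchanging that branch with the last is an automorphism of $G\cup J''$.
It fixes the head and preserves truth values and stages.
The resulting instance contains only old atoms, so by the two induction hypotheses it applies on $G\cup I'$.
This proves the claim.

Consider an old atom of level less than $j$ that is false on $G\cup I'$.
It is false on $G\cup J''$ by the claim.
It is then false on $G\cup J'$, by (b) for $(I,J)$ applied to the last branch.
So every derivation on $G\cup I'$ of an atom of level at most $j$ stays valid on $G\cup J'$.
Hence $(I',J')$ is a $(j+1)$-pair for $a$. \qed
\end{proof}

\section{Conclusion}

A conflict or a loop need not prevent the use of $\DL(\pl)$.
Apart from a strict loop behind the complement of a literal, it does harm only when it reaches the body of a challenger.
This leads to linear-time conditions that are exact over all lifts, for under-approximation, over-approximation and substitution.
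For the blocking logics and unexposed literals, depth gives the exact number of passes.
For $D^\circ$ it also gives the least length of a pipeline, exactly when the depth is odd and to within one when it is even.

Three questions remain open:
\begin{itemize}
\item which exposed literals of finite depth can be computed by a pipeline;
\item what the analogues of Theorems~\ref{thm:passes} and~\ref{thm:runs} are for $\delta$ and $\delta^*$;
\item which restricted classes of rule bases escape Theorem~\ref{thm:hard}, and so have an exact test that takes arguments into account.
\end{itemize}

\end{document}
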